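# How Far the k-Catalan Theorem Reaches: Growth Rates of Regular Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams showed that all consistent pairs of patterns of length three are avoided by equally many r-regular words. We show that for large r this fails at length four, even for growth rates. As r → ∞, the pair (1324, 1213) has growth rate Θ(2^r r⁵), while (1324, 1223) has growth rate Θ(2^r r²). For consistent pairs of a fixed large length ℓ, the gap can be a power of r with exponent 2^{Ω(ℓ^{1/4})}. We also determine the growth rate of every permutation pattern of length four, up to a constant factor as r → ∞.

## 1. Introduction

**Task.** Take r copies of each of 1, 2, …, m, and arrange them in as many ways as possible while avoiding 1324.

**First attempt.** Any word on three letters is safe. So shuffle the three largest letters, then the next three, and so on. This gives nearly $3^{rm}$ words.

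**Solution.** Change the three active letters more often. Each change can happen in about r places, so it earns a factor of r. One can afford three changes per letter while avoiding 1234. We will see that 1324 allows six, and asymptotically no more.

A word is *r-regular* if each of its letters appears r times. Let $\mathrm{Av}^r_m(\Pi)$ be the set of r-regular words over $[m]$ that avoid the patterns in Π. Its *growth rate* is
$$L_r(\Pi)=\lim_{m\to\infty}|\mathrm{Av}^r_m(\Pi)|^{1/m}.$$
We study $L_r$ as $r\to\infty$, so the limit in m is always taken first. Implied constants may depend on the patterns.

## 2. Generalizing the k-Catalan Theorem to Longer Patterns

### Inequality Chains

An occurrence $p_1\cdots p_\ell$ of a permutation α is specified by ℓ−1 strict inequalities. For 1324 they are $p_1<p_3<p_2<p_4$.

A *chain* χ on α softens some of these to ≤, leaving $d\ge1$ strict. Turning every softened inequality into an equality gives the *collapsed pattern*, which has d+1 distinct letters. If exactly one inequality is softened, then avoiding χ means avoiding α and the collapsed pattern β. Following Williams, we call (α, β) a *consistent pair*.

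No permutation is both a direct sum and a skew sum, so one of these two operations preserves the avoidance of χ. By Fekete's lemma, $L_r(\chi)$ exists and equals $\sup_m|\mathrm{Av}^r_m(\chi)|^{1/m}$.

### Earlier Results

**Theorem** (Williams 2023 [13]). Every consistent pair of length three is avoided by exactly $\frac1{rm+1}\binom{(r+1)m}{m}$ of the r-regular words over $[m]$.

Individual cases appear in Kuba & Panholzer (2012) [10], Bruner (2013) [3] and Defant & Kravitz (2020) [6]. For longer patterns, the closest results are the following.

- Chapuy (2014) [4] found asymptotics for monotone permutation patterns. In particular, $L_r(1234)=3^r\binom{r+2}2$.
- Jelínek & Mansour (2009) [8], building on Krattenthaler, showed that $12\cdots k\oplus\tau$ and $k\cdots21\oplus\tau$ are avoided by equally many arrangements of any multiset.
- Brändén & Mansour (2005) [2] treated a *fixed* alphabet with no condition on multiplicities. A pattern with d+1 distinct letters is then avoided by $\Theta(n^Md^n)$ words of length n, where M is read from an automaton.

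### New Results

At length four, both the choice of α and the choice of inequality matter.

**Theorem 1.** As $r\to\infty$:

- (a) $L_r(1324,1213)=L_r(1324,1323)=\Theta(2^rr^5)$.
- (b) $L_r(1324,1223)=\Theta(2^rr^2)$ and $L_r(1234,1123)=O(2^rr^2)$.
- (c) Softening both outer inequalities gives $L_r(1324,1213,1323,1212)=\Theta(r^5)$.

The method also handles all 24 unsoftened patterns.

**Theorem 2.** For a permutation α of length four, as $r\to\infty$,
$$L_r(\alpha)=\begin{cases}\Theta(3^r r^5)&\text{if }\alpha\in\{1324,4231\},\\ \Theta(3^r r^2/\log^2 r)&\text{if }\alpha\in\{2413,3142\},\\ \Theta(3^r r^2)&\text{otherwise.}\end{cases}$$

The results of [4, 8] cover 1234, 1243, 1432, 2143 and their images under reversal and complementation. Up to these symmetries, we are left with 1324, 1342, 1423 and 2413.

For long patterns, the base of the exponential is still independent of α. The power of r is far from it.

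**Theorem 3.** For each fixed chain below, as $r\to\infty$:

- (a) Every chain satisfies $L_r=\Omega(d^r/r)$ and $L_r=O(d^rr^K)$, for some K depending on the chain.
- (b) For $\ell\ge3$, the consistent pair obtained from $12\cdots\ell$ by softening the first inequality has $L_r=O((\ell-2)^rr^{\ell-2})$.
- (c) For every sufficiently large ℓ, some consistent pair of length ℓ, also with its first inequality softened, has $L_r=\Omega((\ell-2)^rr^{\gamma})$ with $\gamma=2^{\Omega(\ell^{1/4})}$.

## 3. Proofs

### General Approach

Fix a chain χ of length ℓ on α, with d strict inequalities. We write K for constants that depend only on χ.

Cut a word from left to right into *factors*, each as long as possible subject to having at most d distinct letters. A factor is *full* if it has d letters and contains every length-ℓ word on them as a subsequence. Full factors play the role of the states with d loops in [2]. The *skeleton* of the word lists the alphabets of its factors and records which factors are full.

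We use the theorem of Marcus & Tardos (2004) [11], together with Klazar (2000) [9]. There is an integer D, which we take larger than d, such that every $n\times n$ 0–1 matrix avoiding α has fewer than Dn ones, and there are at most $D^n$ such matrices.

**Lemma 4.** A χ-avoiding word over $[m]$ has at most Km factors, and these words have at most $K^m$ skeletons.

*Proof.* Cut the word greedily into *windows* with at most D distinct letters. All but the last have exactly D. The letter–window incidence matrix avoids α, so there are at most m windows.

A factor together with the next entry forms a *stretch* with exactly d+1 distinct letters. The stretches of alternate factors are disjoint, and ℓ disjoint stretches on the same letters would contain the collapsed pattern. Hence at most $2\ell\binom D{d+1}+1$ factors start in each window.

A skeleton is determined by the letter–factor incidence matrix and one bit per factor. This matrix avoids α and fits inside a square of side Km. ∎

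A set of full factors may serve as *pivots* if it can be ordered so that each pivot has a letter missing from all earlier pivots. This holds if their smallest letters are distinct, or if their largest letters are. The remaining full factors are *free*.

**Lemma 5.** Fix the skeleton of a χ-avoiding word over $[m]$, and a choice of pivots. Suppose there are n free factors, each containing a letter from a set H. Then at most $K^md^{rm}\binom{|H|r+n}{n}$ of the r-regular words over $[m]$ have this skeleton.

*Proof.* Give a word u the mass $d^{-|u|}$. The words over d−1 letters have total mass d. So for every j, the words over d letters with exactly j copies of a marked letter have total mass $d^{-j}d^{j+1}=d$.

By greedy matching, the same calculation shows that the words omitting a given subsequence of length ℓ have total mass ℓd. Thus the choices for each non-full factor have bounded total mass.

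Choose the non-full factors first. Next, mark a letter of H in each free factor. The marked letters have at most $|H|r$ copies in total, so their multiplicities in these factors can be chosen in at most $\binom{|H|r+n}n$ ways. Each free factor then contributes mass at most d.

Finally, choose the pivots in reverse order. Each has a letter whose multiplicity is forced by the factors already chosen, so it also contributes at most d.

By Lemma 4, the total mass is at most $K^m\binom{|H|r+n}n$. Every word counted has mass $d^{-rm}$. ∎

Taking $H=[m]$ and summing over skeletons gives our main upper bound.

**Corollary 6.** Let γ be a positive integer. If pivots can always be chosen to leave at most γm free factors, then $L_r=O(d^rr^\gamma)$.

For lower bounds, a *plan* is a sequence $X_1,\dots,X_N$ of d-element sets, called *blocks*, with $X_i\ne X_{i+1}$. Its words are the concatenations $u_1\cdots u_N$ with each $u_i$ a word over $X_i$. A plan *avoids* χ if all its words do.

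We give the blocks weights $\omega_i>0$. The *load* of a letter is the total weight of the blocks containing it, and every load must be at most 1.

**Lemma 7.** There is $\delta>0$, depending only on d, with the following property. Suppose a plan on m letters has $\omega_ir\ge1/\delta$ for all i. Let $r_x=\lfloor r\cdot\mathrm{load}(x)\rfloor$ and $R=\sum_xr_x$. Then the plan has at least
$$d^R\,r^{-m}\prod_{i=1}^N(\delta\omega_ir)$$
distinct words in which each letter x appears $r_x$ times, and each letter of $X_i$ appears at least $\omega_ir/3$ times in $u_i$.

*Proof.* Put $\lambda_i=\omega_ir$. For $x\in X_i$, round $\lambda_i$ up or down to an integer $n_{i,x}$, so that $\sum_in_{i,x}=r_x$. We perturb this solution by a pigeonhole argument, as in Siegel's lemma.

Let $S_i$ consist of the integer vectors in $[0,\lambda_i/2]^{X_i}$ whose coordinates differ pairwise by at most $\sqrt{\lambda_i}$. Then $|S_i|=\Omega(\lambda_i^{(d+1)/2})$. For $s\in\prod_i S_i$, each total $\sum_is_{i,x}$ lies in $[0,r/2]$. Hence some set F of at least $r^{-m}\prod_i|S_i|$ choices has all the same totals.

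Fix $s^0\in F$. For each $s\in F$, ask for $n_{i,x}+s_{i,x}-s^0_{i,x}$ copies of x in $u_i$. This gives $r_x$ copies overall. Within block i, the multiplicities lie in $[\lambda_i/3,2\lambda_i]$ and differ by at most $2\sqrt{\lambda_i}+1$.

For $i>1$, also require $u_i$ to begin with a fixed letter outside $X_{i-1}$. The concatenation then determines every $u_i$. Stirling's formula gives $\Omega(d^{|u_i|}\lambda_i^{-(d-1)/2})$ choices for $u_i$. Multiply over i and sum over F. ∎

**Corollary 8.** Suppose that, for arbitrarily large m, there is a χ-avoiding plan on m letters with $(\kappa+o(1))m$ blocks. Suppose its weights are bounded below by a positive constant, and all but $O(\sqrt m)$ letters have load 1. Then $L_r=\Omega(d^rr^{\kappa-1})$.

*Proof.* Fix a large r and apply Lemma 7. Delete the $u=O(\sqrt m)$ letters of load less than 1. This leaves r-regular words on m−u letters, each obtained at most $(rm)^{ru}=e^{o(m)}$ times. ∎

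Theorem 3(a) follows. For the upper bound use no pivots, and for the lower bound apply Lemma 7 to a single block of weight 1.

### Case ① 1324 with a Strict Middle Inequality

We show that $L_r=\Theta(d^rr^5)$ for the four chains on 1324 in which $p_3<p_2$ stays strict. This gives Theorem 1(a), Theorem 1(c) and the first line of Theorem 2.

Consider a sequence of distinct integer triples $(a_t,b_t,c_t)$ with $a_t<b_t<c_t$. Call it *admissible* if $a_t$ and $c_t$ are non-increasing and
$$\text{there are no } s<t \text{ with } a_s<b_t<b_s<c_t.\tag{$*$}$$
Here and later, A, B and C denote the sets of values taken by the three coordinates.

**Lemma 9.** An admissible sequence has at most $2(|A|+|B|+|C|)$ terms.

*Proof.* A *column* is a maximal run of terms with the same $(a_t,c_t)$. There are at most $|A|+|C|$ columns. By (∗) and distinctness, $b_t$ strictly increases within a column.

We adapt the colouring of Claesson, Jelínek & Steingrímsson (2012) [5]. Going from left to right, colour t blue if some $s<t$ satisfies either

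1. s is red and $a_s<b_t<b_s$, or
2. s is blue and $b_s<b_t$.

Otherwise colour t red.

We claim that no blue $s<t$ have $b_t<b_s<c_t$. Suppose they do. Following rule 2 backwards from t, we find a blue $u\le t$ and a red $v<u$ with $b_u\le b_t$ and $a_v<b_u<b_v$. By (∗), $b_v\ge c_u\ge c_t>b_s$. Since v is red, rule 2 forces $v<s$. Then $a_s\le a_v<b_t$, so s and t violate (∗).

By rule 1, each red term is the last red term of its column or the last red term with its b-value. By the claim, each blue term is the first blue term of its column or the first blue term with its b-value. So each colour has at most $|A|+|C|+|B|$ terms. ∎

**Upper bound.** Consider the t-th full factor of an avoiding word. Let $x_t$ be the smallest letter appearing up to its end, and $y_t$ the largest letter appearing from its start onward.

If the first inequality is strict, then $x_t$ belongs to the factor, since otherwise $x_t$ and the factor would contain the collapsed pattern. In that case put $a_t=x_t$. If the first inequality is weak, put $a_t=x_t-1$. Define $c_t\in\{y_t,y_t+1\}$ symmetrically, using the last inequality. The factor has exactly one letter strictly between $a_t$ and $c_t$; call it $b_t$.

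The sequences $a_t$ and $c_t$ are non-increasing. A violation of (∗) would make $x_sb_sb_ty_t$ an occurrence of χ, where fullness supplies the required order inside factors.

Suppose the triples at $s<t$ were equal. The entry z just after factor s is outside their common alphabet, so it lies between the two factors. Also $a_s<z<c_s$ and $z\ne b_s$. Then $x_sb_szy_t$ or $x_szb_ty_t$ is an occurrence. Hence the triples are distinct, and the sequence is admissible.

Choose one pivot for each letter that is the smallest letter of some full factor. This gives $|A|$ or $|B|$ pivots. Since $|A|,|B|,|C|\le m$, Lemma 9 leaves at most 5m free factors. Apply Corollary 6.

**Lower bound.** Say that pairs $\{x<y\}$ and $\{x'<y'\}$ *cross* if $x<x'<y<y'$, or vice versa.

For large q, list $[q]$ as $1,q,2,q-1,\dots$ and join entries at distance one or two in the list. The first kind of edge forms a nested family, and the second kind joins consecutive integers. So no edges cross. All degrees lie between 2 and 4, and all but four vertices have degree 4. Let G be the graph on ℤ consisting of the translates of this graph by multiples of q.

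For $i=q^2,q^2-1,\dots,1$, *round i* lists:

- the *main* triples $(i,b,i+q)$, in increasing order of b, where b is a larger neighbour of i or a smaller neighbour of i+q;
- then the *extra* triples $(i-1,\,i,\,i+q)$ and $(i-1,\,i+q-1,\,i+q)$.

For example, when q = 6, round 2 is
$$(2,3,8),\ (2,5,8),\ (2,6,8),\ (2,7,8),\ (1,2,8),\ (1,7,8).$$

We check (∗). The first extra triple cannot be s, because its a and b are consecutive. It cannot be t, because all earlier triples have $a\ge i$. The second extra triple cannot be t, because its b and c are consecutive. It cannot be s, because all later triples have $c\le i+q-1$.

So a violation involves main triples from rounds $i>j$, with
$$j<i<b_t<b_s<j+q<i+q.$$
Each of the four possibilities produces a crossing in G. The last row uses periodicity.

| $b_s$ is adjacent to | $b_t$ is adjacent to | crossing edges |
|---|---|---|
| $i$ | $j$ | $\{j,b_t\}$ and $\{i,b_s\}$ |
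| $i$ | $j+q$ | $\{i,b_s\}$ and $\{b_t,j+q\}$ |
| $i+q$ | $j+q$ | $\{b_t,j+q\}$ and $\{b_s,i+q\}$ |
| $i+q$ | $j$ | $\{b_s,i+q\}$ and $\{j+q,b_t+q\}$ |

Turn each triple into a block, omitting $a_t$ if the first inequality is weak and $c_t$ if the last is weak. Consecutive triples have different b-values, so this is a plan.

Suppose one of its words has an occurrence of χ, with $p_2$ in block s and $p_3$ in block t. The presence of $p_1$ and $p_4$ gives
$$a_t\le a_s<p_3<p_2<c_t\le c_s.$$
Therefore $p_2=b_s$ and $p_3=b_t$, contradicting (∗).

There are $m=q^2+q+1$ letters, and round i has $\deg(i)+2$ triples. Each letter occurs at most six times in each coordinate, and all but O(q) letters occur exactly six times in each. Give every block weight $1/(6d)$ and apply Corollary 8 with κ = 6. ∎

### Case ② The Pair (1324, 1223) and the Monotone Pair

**Upper bounds.** Suppose every avoiding word splits into d non-increasing subsequences and at most m *special* entries, and the special entries spell one of at most $K^m$ words.

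There are at most $(er)^m$ choices for the special positions, and at most $d^{rm}$ ways to assign the other positions to the subsequences. There are at most $(r+1)^{(d-1)m}$ ways to distribute the letters among the subsequences. These choices determine the word, so $L_r=O(d^rr^d)$.

For the monotone pair, let the strict left-to-right minima be special. Every other entry has a weakly smaller entry before it. So the other entries contain no strictly increasing subsequence of length ℓ−1, and they split into $d=\ell-2$ non-increasing subsequences. This proves Theorem 3(b).

For (1324, 1223), call an entry special if it has a smaller entry before it and a larger entry after it. Two equal special entries would create 1223. Hence there are at most m special entries, and the matrix bound allows at most $K^m$ words for them. The other entries are weak left-to-right minima or weak right-to-left maxima, so they form two non-increasing subsequences.

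**Lower bound.** Use the blocks $\{i,i+3\},\{i,i+2\}$ for $i=n,\dots,1$, all with weight 1/4. Apply Lemma 7 with r−1 in place of r. Then, for each $i\ge2$, insert one copy of i+1 into the part of the word belonging to $\{i,i+2\}$. Each insertion has Ω(r) choices.

The inserted entries are exactly the special entries, so the resulting words are distinct. In an occurrence of 1324 or 1223, both $p_2$ and $p_3$ are special. Thus $p_2=i+1$ and $p_1<p_3\le i$ for some i. But every entry before $p_2$ is at least i, so there is no occurrence.

Deleting the O(1) boundary letters as in Corollary 8 gives $L_r=\Omega(2^rr^2)$. This completes Theorem 1. ∎

### Case ③ The Patterns 1342 and 1423

In this case and the next, d = 3. Write $a_t<b_t<c_t$ for the letters of the t-th full factor, where $1\le t\le N$. We use two remarks.

- These alphabets are distinct. Two full factors on the same letters have a fourth letter between them, which creates every permutation of length four.
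- A noncrossing set of pairs has at most as many members as it has left ends plus right ends. Indeed, each pair is the longest at its left end or the longest at its right end.

For 1342 and 1423, no letter smaller than $a_t$ precedes factor t, so $a_t$ is non-increasing. Choose one pivot for each element of A. By Corollary 6, the upper bound $O(3^rr^2)$ follows once we show $N\le|A|+2m$.

**Upper bound for 1342.** No letter in the open interval $(a_t,b_t)$ follows factor t. Hence the pairs $\{a_t,b_t\}$ are noncrossing, and there are at most $|A|+m$ distinct ones. Moreover, full factors with the same pair are consecutive.

Suppose t−1 and t have the same pair. Then $c_{t-1}>c_t$, since otherwise $a_tc_{t-1}c_tb_t$ is a 1342. For such t, let $z_t\ge b_t$ be the largest letter below $c_t$ that occurs in or after factor t.

If $s<t$ and $z_s=z_t$, then $c_s\le c_t<c_{t-1}$, and $a_sc_sc_{t-1}z_t$ is a 1342. So there are at most m such indices t, as required.

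**Upper bound for 1423.** Avoidance gives two facts.

1. No letter in $(b_t,c_t)$ follows factor t.
2. No $u>t$ has $a_t<b_u<c_u<c_t$.

By fact 1, the pairs $\{b_t,c_t\}$ are noncrossing, so there are at most 2m distinct ones. Call t *recurring* if its pair appears again later. It suffices to show that recurring indices have distinct a-values.

Suppose $s<t$ are recurring and $a_s=a_t$. Since alphabets are distinct, the pair of s recurs at some $s'>t$. Applying fact 2 to $(s,t)$ and $(t,s')$ gives $c_s=c_t$. Applying fact 1 in the same way gives $b_s=b_t$, a contradiction.

For the lower bounds we use the letters $\pm1,\dots,\pm n$. Each plan below has $6n-O(1)$ blocks, so Corollary 8 applies with κ = 3.

**Lower bound for 1342.** Phase I lists $\{x,x+1,x+3\},\{x,x+1,x+2\}$ for $x=n-3,\dots,1$, each with weight 1/30. Phase II has rounds $y=1,\dots,n-2$. With $a=-y-1$, round y is
$$\{a,-y,y+1\},\quad\{a,-y,y\},\quad\{a,y,y+1\},\quad\{a,y+1,y+2\},$$
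with weights $\frac15,\frac15,\frac1{10},\frac1{10}$. Apart from O(1) letters of smaller load, negative letters have load $\frac35+\frac25$ and positive letters have load $\frac15+\frac45$.

Suppose $p_1p_2p_3p_4$ is a 1342. If $p_4=-y$ is negative, then the smaller entry $p_1$ forces the whole occurrence into the first two blocks of round y. These blocks contain no increasing pair of positive letters, so there is no choice for $p_2p_3$.

If $p_4$ is positive, then $p_3\ge p_4+2$. In Phase II, a positive letter is never followed by a positive letter smaller by two or more. So $p_1p_2p_3$ lies in Phase I. Since $p_2\ge p_1+2$, the letter $p_2$ is the largest in its block. No larger letter follows it in Phase I, a contradiction.

**Lower bound for 1423.** Phase I lists $\{x,x+1,x+2\}$ for $x=n-2,\dots,1$, with weight 1/6. Phase II has rounds $y=1,\dots,n-2$. With $a=-y-2$, round y is
$$\{a,-y-1,-y\},\ \{a,-y,y\},\ \{a,y,y+1\},\ \{a,-y,y+1\},\ \{a,-y-1,y+1\},$$
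each with weight 1/10. Apart from O(1) letters of smaller load, negative letters have load $\frac{10}{10}$ and positive letters have load $\frac36+\frac5{10}$.

The block minima are non-increasing. So it suffices to check, for each block, that the letters strictly between its extremes appear in non-increasing order from that block onward.

For a Phase I block, or the first block of a round, there is only one such letter. For the second block of round y, they appear in the order $-y,\,-y-1$. For the last three blocks, they follow the order $y,\,-y,\,-y-1$. ∎

### Case ④ The Pattern 2413

Here too there can be three full factors per letter. However, most of them must then share a few letters, and this costs two logarithms.

**Upper bound.** No letter in $(a_t,b_t)$ precedes factor t, and no letter in $(b_t,c_t)$ follows it. So the set $E_1$ of pairs $\{a_t,b_t\}$ is noncrossing, and so is the set $E_2$ of pairs $\{b_t,c_t\}$.

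Among full factors with the same b-value, both $a_t$ and $c_t$ are non-decreasing. Therefore
$$N\le|E_1|+|E_2|-|B|\le|A|+|E_2|.$$

Let $H_1=\{a_t:b_t>a_t+1\}$ and $H_2=\{c_t:c_t>b_t+1\}$. Suppose $b_t>a_t+1$. A full factor on letters $a'<a_t<a_t+1$ would have to follow factor t, and then $a_t,b_t,a',a_t+1$ would be a 2413.

Thus the pairs $\{a,a+1\}$ with $a\in H_1$ are missing from $E_2$. Adding them creates no crossing, so $|E_2|+|H_1|\le2m$. This gives the first bound below, and reverse-complement symmetry gives the second:
$$N-|A|\le2m-|H_1|,\qquad N-|C|\le2m-|H_2|.$$

If $|H_1|\ge|H_2|$, choose one pivot for each element of A. Otherwise choose one for each element of C. In either case, prefer a factor on three consecutive letters when one exists. Then every free factor has a letter in $H=H_1\cup H_2$. Writing $h=|H|$, the number of free factors is $n\le2m-h/2$.

Put $x=(\ln r)/(4r)$. For large r we have $x\le1$ and $\sqrt x\,e^{xr}\le1$, so
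$$\binom{hr+n}n\le x^{-n}(1+x)^{hr+n}\le4^mx^{-2m}\left(\sqrt x\,e^{xr}\right)^h\le4^mx^{-2m}.$$
Lemmas 4 and 5 give $L_r=O(3^rr^2/\log^2r)$.

**Lower bound.** Let $n\equiv1\pmod3$. Use the following three phases on $[n]$:

1. $\{1,y,y+1\}$ for $y=n-1,\dots,3$;
2. $\{y-1,y,y+1\}$ for $y=2,\dots,n-1$;
3. $\{y-1,y,n\}$ for $y=n-2,\dots,2$.

In an occurrence of 2413 we have $p_1>1$ and $p_2\ge p_1+2$, so $p_2$ is not in the first phase. Similarly $p_4<n$ and $p_4\ge p_3+2$, so $p_3$ is not in the third. Thus $p_2$ and $p_3$ both lie in the second phase. This is impossible because $p_2\ge p_3+3$.

The blocks include all n triples of cyclically consecutive letters, which we call *arcs*. There are 2n−8 other blocks.

Identify sets with their indicator vectors. The complement of any letter is a disjoint union of arcs, and $[n]$ is one third of the sum of all arcs. So each singleton is a linear combination of arcs with coefficients at most 1/3. Hence each block is such a combination with coefficients at most 1.

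Start with weight 1/3 on each arc. Give each other block weight $1/(12n)$, and subtract the corresponding combination from the arc weights. All loads remain exactly 1, and every arc keeps weight at least 1/6.

Take $n=\ln r+O(1)$. For large r, Lemma 7 gives
$$L_r^{\,n}\ge3^{rn}\,r^{-n}\left(\frac{\delta r}6\right)^n\left(\frac{\delta r}{12n}\right)^{2n-8}.$$
Since $r^{8/n}=O(1)$, we get $L_r=\Omega(3^rr^2/\log^2r)$. This completes Theorem 2. ∎

### Case ⑤ Long Consistent Pairs

We use two known results.

- Fox (2013) [7, Theorem 6]: for large k there is an $M\times M$ 0–1 matrix, with $M=2^{\Omega(\sqrt k)}$, that has at least $M^{3/2}$ ones and no *k-grid*. A k-grid consists of k disjoint row intervals and k disjoint column intervals whose $k^2$ intersections all contain a one.
- Pyber (1985) [12]: a graph with v vertices and at least $32\Delta^2v\log v$ edges has a Δ-regular subgraph.

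Let $d=\ell-2$, and let k be the largest integer with $k(k+1)\le d$. Form a permutation σ of $[d]$ by listing its residue classes modulo k one after another, each as an increasing run. Order the classes so that d−1 precedes d.

Put $\alpha=1\,(\sigma+2)\,2$, where σ+2 means adding two to every entry. Soften the first inequality to $p_1\le p_\ell$.

For large ℓ, the bipartite graph of Fox's matrix has a Δ-regular subgraph with $\Delta=\lceil M^{1/5}\rceil$. Say this subgraph has n rows and n columns. Use its rows, in order, as the n largest letters. Give column j a private set $F_j$ of d−1 smaller letters, with $F_1>F_2>\dots>F_n$ elementwise.

For $j=1,\dots,n$, list the blocks $F_j\cup\{x\}$, where x runs through the neighbours of column j in decreasing order.

The row letters avoid σ in every word of this plan. To see this, note that an increasing run uses distinct columns, and each run of σ has more than k entries. So the first k entries of the k runs would occupy k disjoint column intervals. The first, second, …, k-th entries of the runs would occupy k disjoint row intervals. This is a k-grid.

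It follows that $p_\ell$ is not a row letter in any occurrence of the chain. Then $p_1\le p_\ell$ puts both entries in the same $F_j$, so the occurrence lies within the blocks of one column. It has at least d+1 distinct letters, so its two largest are row letters. They appear in increasing order, which is impossible within a column.

The plan therefore avoids the chain. It has dn letters and Δn blocks, and the weight 1/Δ makes every load 1. Lemma 7 gives
$$L_r=\Omega\!\left(d^r\,r^{\Delta/d-1}\right),\qquad \Delta/d-1=2^{\Omega(\ell^{1/4})}.$$
This completes Theorem 3. ∎

## 4. Additional Observations

- For permutations, 1342 and 2413 are Wilf-equivalent (Stankova 1994). By Theorem 2, their growth rates for large r differ by a factor of order $\log^2r$.
- Noncrossing arcs also appear in the staircase description of 1324-avoiders by Bevan, Brignall, Elvey Price & Pantone (2020) [1]. Case ① shows that a periodic noncrossing graph meets the colouring bound asymptotically. Our argument gives no new bound on $L_1(1324)$.
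- The separations above are proved only for sufficiently large r. Is $L_r(1324,1213)>L_r(1324,1223)$ for every $r\ge2$? Does $L_r(1324)/(3^rr^5)$ converge?
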